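# Evaluating Index-Based Treatment Allocation When Agents Can Be Treated More Than Once

Claude

*Autonomous unpublished manuscript*

## Abstract

An index-based allocation policy treats, in each of $T$ rounds, the $k$ agents with the lowest index. Programs may cap the number $m$ of treatments per agent. We ask how this cap affects what a randomized control trial can reveal about the policy, and answer the question for every $m\ge2$. Deleting one agent can change the treatments of $\Theta(\sum_{t\le T}\min\{k,\gamma_m^t\})$ agents, and no more. Here $\gamma_m$ is an explicit algebraic number: $\gamma_2\approx1.7549$, $\gamma_3\approx1.9522$ and $\gamma_\infty=2$. We deduce that the minimax error for the expected effect per treatment is
$$\Theta\Big(\frac1T\sum_{t=1}^T\min\big\{1,\gamma_m^t/\sqrt k\big\}\Big),$$
with absolute constants. An unbiased variant of the subgroup estimator attains this rate. In particular, once a second treatment is allowed, one trial can evaluate every index policy only up to a horizon of $(1+o(1))\ln k/(2\ln\gamma_m)$ rounds.

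## 1 Introduction

Many health and social programs have a fixed weekly capacity and spend it on the participants whom a model ranks as most in need. A randomized control trial (RCT) of such a rule is hard to analyze, because participants compete for the same slots.

Boehmer et al. [1] showed that this competition does little harm in a single round: their *subgroup estimator* is asymptotically normal at the usual rate. They also extended the estimator to several rounds, checked the extension in simulations, and applied it to a field trial of the maternal health program mMitra. Their extension uses a feature of that trial: nobody is called twice.

This cap looks like an operational detail. We ask what happens when it is raised from one to two, or to $m$. *We determine the minimax error of policy evaluation for every cap $m\ge2$, up to absolute constants, including the exact base of its exponential growth in the horizon.*

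In **Section 3**, we review earlier work and explain why simple counting gives the wrong base. In **Section 4.1**, we find the largest cascade that one agent can cause. In **Section 4.2**, we give an unbiased estimator and bound its error through these cascades. In **Section 4.3**, we show that no estimator does better, even with access to all counterfactual outcomes. Full proofs are in the appendix.

## 2 Preliminaries

A *schedule* is a set $a\subseteq[T]$ of rounds in which an agent is treated. An agent's *type* specifies an index $W_t(a)\in\mathbb R$ for every round $t$ and past schedule $a\subseteq[t-1]$, and a reward $R(a)\in[0,1]$ for every schedule. This covers any index computed from the agent's own history, such as the Whittle index. Types are drawn i.i.d. from a distribution $P$. Ties are broken by an independent uniform label attached to each agent, which we regard as part of the index.

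In each round, the policy treats the $k$ agents with the lowest current index among those treated fewer than $m$ times. We write $A_i$ for the resulting schedule of agent $i$. An RCT has a policy arm (p) and an untreated control arm (c), each with $n$ agents, and reveals the realized indices and rewards. Throughout, resources are scarce: $n\ge(T+2)k$.

The estimand is the expected additional reward per treatment,
$$\tau(P)=\frac1{Tk}\,\mathbb E\sum_{i\in[n]}\big(R_i(A_i)-R_i(\emptyset)\big).$$
For $m=1$, this is the sequential estimand of [1].

## 3 Challenges and Previous Work

### 3.1 Previous Approaches

The guarantees in [1], which build on Imai and Li [2], concern one round. Mate et al. [3] allow repeated treatment and construct an unbiased estimator with reduced variance, but do not determine how its error depends on the horizon. Ghosh and Wager [4] study repeated treatment under a fixed threshold, where agents remain independent. Lee et al. [5] study randomized priority queues.

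With one treatment per agent, deleting an agent starts a single chain of replacements. Such vacancy chains are familiar from matching markets [6], and related cascades appear in causal analyses of admissions [7].

Closest to our lower bound is the work of Yardim, Goldman and He [8]. They construct mean-field games in which sampling noise grows exponentially with the horizon until it is macroscopic. Our lower bound also amplifies noise until it saturates. In their work, transitions depend directly on the population, and the growth rate comes from a Lipschitz constant of the model. Here agents interact only through the budget, so the growth rate has to be derived. We are not aware of earlier results on the rates $\gamma_m$ for finite $m\ge2$, or of matching minimax bounds for this problem.

### 3.2 Shortcomings and Challenges

Compare two runs of the policy that differ by one agent. An agent whose schedule has changed can displace one new agent per round, which gives the bound $O(2^T)$. It has at most $2m-1$ treatments left in the two runs together. This lowers the base to that of the recurrence $x_j=x_{j-1}+\dots+x_{j-2m+1}$, which is $1.839\ldots$ for $m=2$.

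This base cannot be attained, because displacements in opposite directions cancel within a round. Each round therefore has one direction, and we must optimize over all sequences of directions. We show that the optimal rate comes from reversing the direction every $m-1$ rounds.

## 4 Methodology

### 4.1 The Cascade Rate

For $2\le m<\infty$, put $q=m-1$ and $h=2q+1$, and consider
$$x_j=x_{j-1}+\dots+x_{j-2q}+\begin{cases}x_{j-h}&\text{if }q\nmid j,\\ x_{j-h-q}&\text{if }q\mid j.\end{cases}\tag{1}$$
Let $\gamma_m$ be the unique $\gamma>0$ for which (1) has a positive solution on $\mathbb Z$ with $x_{j+q}=\gamma^qx_j$. Let $\gamma_\infty=2$. Explicitly, $\Lambda=\gamma_m^q$ is the largest real root of
$$\Lambda^{q+1}+\Lambda^{-q-2}=U_q(\Lambda)-(\Lambda^{-1}-\Lambda^{-2})\,U_{q-1}(\Lambda)-\Lambda^{-1}U_{q-2}(\Lambda),\tag{2}$$
where the $U_j$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$.

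| $m$ | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| $\gamma_m$ | 1.7549 | 1.9522 | 1.9896 | 2 |
| $1/(2\ln\gamma_m)$ | 0.889 | 0.747 | 0.727 | 0.721 |

**Theorem 4.1.** *Let $2\le m\le\infty$. Over all populations of $n$ agents, the largest number of schedules that change when one agent is deleted lies between $\frac16$ and $32$ times $\sum_{t=1}^T\min\{k,\gamma_m^t\}$.*

Here the deleted agent is given the empty schedule. The proof is in Appendix A.

### 4.2 Paired Subgroup Estimator

With repeated treatment, we cannot replay the policy on the control arm, since we never see the indices those agents would have had after a treatment. We use the policy arm's cutoffs instead, as do the threshold estimator of [1] and the method of [3]. We also pair the two arms, which makes the estimator exactly unbiased.

Let $\lambda_t$ be the largest index treated in round $t$. Let $I$ be the set of $i\in[n]$ such that policy agent $i$ is ever treated, or control agent $i$ has $W_t(\emptyset)\le\lambda_t$ for some $t$. Define
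$$\theta^{\rm PS}=\frac1{Tk}\sum_{i\in I}\big(R_i^p(A_i)-R_i^c(\emptyset)\big),\qquad r_m(k,T)=\frac1T\sum_{t=1}^T\min\Big\{1,\frac{\gamma_m^t}{\sqrt k}\Big\}.$$

**Theorem 4.2.** *For every $P$, the estimator $\theta^{\rm PS}$ is unbiased for $\tau(P)$. Its standard deviation is at most $66\,r_m(k,T)$ if $2\le m\le\infty$, and at most $4\sqrt{T/k}$ if $m=1$.*

The proof is in Appendix B.

*Confidence intervals.* Averaging $L$ independent RCTs and applying Chebyshev's inequality gives a 95% interval of length $O(r_m(k,T)/\sqrt L)$ that is valid for every $P$.

### 4.3 Limits of Inference

**Theorem 4.3.** *There are absolute constants $c,k_0>0$ such that the following holds for $2\le m\le\infty$, $k\ge k_0$, $T\le e^{k/300}$ and $L\ge1$. Every estimator $\theta$ based on $L$ independent RCTs satisfies*
$$\sup_P\ \mathbb E\,|\theta-\tau(P)|\ \ge\ c\,r_m(k,T)/\sqrt L .$$
*Every interval with 95% coverage for all $P$ has expected length at least $c\,r_m(k,T)/\sqrt L$ for some $P$. Both statements hold even if the complete types of all agents are observed.*

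The proof is in Appendix C. Together, the two theorems give a sharp threshold.

**Corollary 4.4.** *Fix $2\le m\le\infty$, and let $k\to\infty$ with $T=T(k)\le e^{k/300}$. One RCT can estimate $\tau$ with worst-case error tending to zero if and only if*
$$\limsup\frac{T}{\ln k}\le\frac1{2\ln\gamma_m}.$$

*Proof.* Put $t^*=\ln k/(2\ln\gamma_m)$. Then $T\,r_m(k,T)=(T-t^*)_++O(1)$, and $r_m(k,T)\to0$ along any subsequence with bounded $T$. So $r_m(k,T)\to0$ exactly when $(T-t^*)_+/T\to0$. ∎

*Once versus twice.* For $m=1$, every horizon $T=o(k)$ is feasible. For $m=2$, the limit is about $0.889\ln k$. Removing the cap altogether only lowers it to $0.721\ln k$.

*RCT design.* Boehmer et al. point out that a policy arm is, strictly speaking, one sample of a group. For $T\ge2t^*$ this describes the worst case accurately. Then $r_m(k,T)\ge\frac12$, so $L$ trials have minimax error $\Theta(1/\sqrt L)$, however large each trial is.

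*Scope.* These are worst-case results over populations and index functions, and the constants are not optimized. They do not contradict the simulations or field results of [1], which concern particular populations with $m=1$.

## Appendix A Additional Material for Section 4.1

For $m\ge T$ the cap has no effect. All our constants are absolute and $\gamma_m\to2$ (see A.1), so the case $m=\infty$ of each theorem follows by letting $m\to\infty$. From now on $m$ is finite and $\gamma=\gamma_m$.

The upper bound rests on the following extremal problem. Take signs $s_0,s_1,\ldots\in\{+,-\}$, and extend them to negative positions by $s_{j-1}=-s_j$ for $j\le0$. Let $\mathcal N(j)$ consist of the $q+1$ latest positions before $j$ with sign $s_j$ and the $q$ latest with sign $-s_j$. Put
$$v_j=0\quad(j<0),\qquad v_j=1+\sum_{i\in\mathcal N(j)}v_i\quad(j\ge0).$$

**Proposition A.1.** *For every sign sequence, $v_j\le16\gamma^j$.*

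We call $j-i$ the *lag* of position $i$ at step $j$. The set $\mathcal N(j)$ has $h$ elements and contains the lags $1,\dots,q$. It contains lag $q+1$ unless the last $q+1$ signs all equal $-s_j$. Hence $v$ is nondecreasing, and $v_j\ge v_{j-1}+v_{j-2}$ if $q\ge2$.

### A.1 Blocked Recurrences

Choose a set of integers, called *ends*, with consecutive gaps at most $q$. The associated *blocked recurrence* is
$$u_j=u_{j-1}+\dots+u_{j-2q}+u_{b(j)}.\tag{3}$$
Here $b(j)=j-h$ if $j$ is not an end, and $b(j)=e-h$ if $j$ is an end and $e$ is the previous end. The map $b$ is injective. When the ends are the multiples of $q$, we recover (1).

The *state* at time $j$ is $(u_j,\dots,u_{j-2q};p)$, where $p=u_{e-h}$ for the last end $e\le j$. For $0\le i\le h$, let $Q_i$ be the sum of its first $i$ coordinates. A step to a non-end is a nonnegative linear map $K$, and a step to an end is a nonnegative linear map $E$. For $1\le i\le h$, they satisfy
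$$\begin{aligned}K:&\quad Q_i'=Q_h+Q_{i-1},&&Q_i'+p'=(Q_h+p)+Q_{i-1},\\ E:&\quad Q_i'=(Q_{h-1}+p)+Q_{i-1},&&Q_i'+p'=(Q_h+p)+Q_{i-1}.\end{aligned}\tag{4}$$
So both maps preserve the cone $\mathcal C=\{Q_i\ge0\text{ and }Q_i+p\ge0\text{ for }1\le i\le h\}$. A block of length $\ell$ acts by $M_\ell=EK^{\ell-1}$.

Let $\Lambda$ be the spectral radius of $M_q$, with a nonnegative eigenvector $X$. Iterating $M_q$ makes every nonzero nonnegative state positive, so $X$ is positive. It generates a positive solution $x$ of (1) with $x_{j+q}=\Lambda x_j$, whose state at time $0$ is $X$. Only the spectral radius has a positive eigenvector, so $\gamma=\Lambda^{1/q}$ is well defined.

Each $x_j$ is at least the sum of its $2q$ predecessors and at most the sum of all its predecessors. Hence $\gamma\le2$ and $\gamma_m\to2$. For $q\ge2$ we also get $\gamma>1.9$, because $\sum_{i=1}^41.9^{-i}>1$. For $q=1$, (1) gives $\gamma^4=\gamma^3+\gamma^2+1$, that is, $\gamma^3=2\gamma^2-\gamma+1$.

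Normalize $x_{-h}=1$, and put $z=1/\Lambda$ and $S_j=\sum_{i\le j}x_i$. The sequences $\sigma_j=S_j/\gamma^j$ and $\chi_j=x_j/\gamma^j$ have period $q$.

**Lemma A.2.** *For $0\le\ell<q$ we have $0\le\sigma_\ell-\sigma_0\le(1-z)\ell/q$. Moreover, $\chi_0\le\dots\le\chi_{q-1}\le\chi_0+1-z$.*

*Proof.* We may assume $q\ge2$. With $\hat S_q=2S_{q-1}-z^2S_{q-2}$, recurrence (1) reads
$$S_j=2S_{j-1}-z^2S_{j-2}\quad(0<j<q),\qquad \Lambda S_0=\hat S_q-z^2(1-z)x_{q-1}.\tag{5}$$
Since $z^2x_{q-1}=\Lambda$, we get $\hat S_q/\gamma^q=\sigma_0+1-z$.

Let $\rho_j=S_j/S_{j-1}$ for $0\le j<q$, and let $\rho_q=\hat S_q/S_{q-1}>\rho_0$. Then $\rho_j=2-z^2/\rho_{j-1}$. This map is increasing, so $1<\rho_0<\dots<\rho_q$, and each increment is at most $z^2$ times the previous one. As $\rho_0\cdots\rho_{q-1}=\gamma^q$, the AM–GM inequality gives
$$\gamma\le\rho_1+\frac{\rho_1-\rho_0}q\Big(\frac{(q-2)z^2}{1-z^2}-1\Big)\le\rho_1.$$
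So the sequence $\sigma_0,\dots,\sigma_{q-1},\sigma_0+1-z$ is nondecreasing and log-convex, hence convex. This proves the first claim. Multiplying its terms by the increasing factors $1-1/\rho_j$ gives $\chi_0,\dots,\chi_{q-1},\chi_0+1-z$, which proves the second. ∎

Since $x_0\ge1$, the lemma yields $x_0\gamma^j\le x_j\le2x_0\gamma^j$. Also $S_0\ge S_{-1}+S_{-2}$, so $S_{-2}\le x_0$ and $S_0\le3x_0$.

Let $\psi$ solve (1) for $j\ge1$, with $\psi_0=1$ and $\psi_j=0$ for $j<0$. Its state at time $0$, minus $X/S_0$, lies in $\mathcal C$. Therefore
$$\psi_j\ge\gamma^j/3\qquad(j\ge0).\tag{6}$$

*Derivation of (2).* Take any real $\Lambda>1$ and $z=1/\Lambda$. In (5), substitute $S_j=z^jY_j$ for $-1\le j<q$ and $\hat S_q=z^qY_q$. Then $Y_j=2\Lambda Y_{j-1}-Y_{j-2}$, so $Y_j=U_jY_0-U_{j-1}Y_{-1}$. A nonzero solution of (1) with $x_{j+q}=\Lambda x_j$ exists exactly when $\Lambda^{q+1}$ is an eigenvalue of
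$$(Y_0,Y_{-1})\mapsto\big(Y_q-(1-z)(zY_{q-1}-Y_{q-2}),\ Y_{q-1}\big).$$
This map has determinant $z$ and trace $U_q-z(1-z)U_{q-1}-zU_{q-2}$, which gives (2). Every root $\Lambda>1$ is thus an eigenvalue of $M_q$, so the spectral radius is the largest root.

### A.2 Short Blocks Do Not Help

**Lemma A.3.** *If a solution of (3) has state $X$ at an end $e$, then $u_{e+j}\le2x_0\gamma^j$ for all $j\ge1$.*

*Proof.* Let $1\le\ell<q$ and $D=X-\gamma^{-\ell}M_\ell X$. We claim that applying any nonempty word in $K$ and $E$ to $D$ gives a nonnegative first coordinate.

Given the claim, we can replace the blocks one at a time, starting with the first, by the scalars $\gamma^\ell$ without decreasing $u_{e+j}$. For $\ell=q$ the replacement is exact. The last block may be incomplete. If it has $i$ steps, it maps $X$ to a state with first coordinate at most $x_i\le2x_0\gamma^i$. This proves the lemma.

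For the claim, note that
$$M_\ell X=(x_\ell-x_{\ell-h}+1,\ x_{\ell-1},\dots,x_{\ell-2q};\ x_{\ell-h}).$$
Since $-h\equiv-1\pmod q$, Lemma A.2 gives
$$p(D)=\gamma^{-h}(\chi_{-h}-\chi_{\ell-h})\in[0,(1-z)\gamma^{-h}].$$
For $1\le i\le h$,
$$Q_i(D)=1-\gamma^{-\ell}-p(D)-(\sigma_\ell-\sigma_0)-\gamma^{-i}(\sigma_{-i}-\sigma_{\ell-i}).$$

The function $f(\ell)=\frac{1-\gamma^{-\ell}}{1-z}-\frac\ell q$ is concave. It satisfies $f(1)\ge f(q-1)$, because the mean of the convex sequence $1,\gamma^{-1},\dots,\gamma^{1-q}$ is at most the mean of its two endpoints. So $f(\ell)\ge f(q-1)$, and Lemma A.2 gives
$$\frac{Q_i(D)}{1-z}\ge\mu-\beta\gamma^{2q-i},\qquad\text{where}\quad\mu=f(q-1)-\frac{z^2}\gamma,\quad\beta=\frac{q-1}qz^2.$$

We need $\mu\ge(q+\frac12)\beta$, that is,
$$\frac1q-\frac1{1+\gamma+\dots+\gamma^{q-1}}\ \ge\ z^2\Big(\frac1\gamma+\frac{(q+\frac12)(q-1)}q\Big).$$
This follows from $\gamma>1.9$. For $q=2$, the left side exceeds $0.155$ and the right side is below $0.137$. For $q\ge3$, the left side is at least $1/(2q)$ and the right side is at most $(q+1)\,3.61^{-q}\le1/(2q)$.

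Now apply a word to $D/(1-z)$, and let $a_t=\min\{Q_h,\,Q_{h-1}+p,\,Q_h+p\}$ after $t$ steps. Put $g_t=\mu+a_0+\dots+a_{t-1}$. By (4) and $p(D)\ge0$, after $t$ steps both $Q_i$ and $Q_i+p$ are at least
$$a_{t-1}+\dots+a_{t-i}\quad\text{if }i\le t,\qquad\qquad g_t-\beta\gamma^{2q-i+t}\quad\text{if }i>t.$$
Thus $a_t\ge g_t-2^t\beta$ for $t<2q$. By induction, $g_t\ge2^t(\mu-t\beta/2)$ for $t\le2q$. It follows that $a_t\ge2^t(\mu-(t/2+1)\beta)\ge0$ for $t<2q$, so the first coordinate is nonnegative after each of the first $2q$ steps.

After $2q$ steps, the bound for $i=h$ is at least $2^{2q}(\mu-(q+\frac12)\beta)\ge0$. So the state then lies in $\mathcal C$ and stays there. ∎

### A.3 From Signs to Blocks

**Lemma A.4.** *Let $q\ge2$, $J\ge1$ and $s_J\ne s_{J-1}$. There is a set of ends, containing $-1$, for which $v_J\le u_J$. Here $u_j=0$ for $j<0$, and for $j\ge0$ the sequence $u$ solves (3) with $1$ added to the right side.*

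*Proof.* Call $j$ a *majority step* if $s_j$ is the majority sign among the preceding $h$ positions, and a *minority step* otherwise. A majority step leaves the majority sign unchanged. A *run* is a maximal interval of equal signs. As ends, take all minority steps and the positions at offsets $0,q,q+2,q+4,\dots$ in each run. The gaps are at most $q$.

For $0\le j\le J$, define
$$\varepsilon_j=1+v_{j-1}+\dots+v_{j-2q}+v_{b(j)}-v_j,\qquad c_j=v_{j-2q}-v_{j-h}\ge0.$$
Then $u_J-v_J=\sum_jy_j\varepsilon_j$, where $y_j$ counts the paths from $J$ to $j$ along the edges $i\to i-1,\dots,i-2q,b(i)$. The sequence $y$ is nonincreasing. As $b$ is injective and $b(i)\le i-h$,
$$y_j\le y_{j+1}+\dots+y_{j+h}\le2y_{j+1}\qquad(j<J).$$
We show $\sum_jy_j\varepsilon_j\ge0$ by going through five kinds of steps.

*(a) Non-ends.* Here $\varepsilon_j\ge0$, because $|\mathcal N(j)|=h$ and $v$ is nondecreasing.

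*(b) Minority steps.* Let $e$ be the previous end. The steps $e+1,\dots,j-1$ are majority steps. So they have sign $-s_j$, and this was already the majority sign at step $e+1$. Hence $[e-h+1,j-1]$ has at most $q$ positions of sign $s_j$, and $\mathcal N(j)$ has an element at most $b(j)$. This gives $\varepsilon_j\ge0$. If $\mathcal N(j)$ also misses one of the lags $1,\dots,2q$, then $\varepsilon_j\ge c_j$.

*(c) Majority steps that start a run.* At least $q+1$ of the positions $j-h,\dots,j-2$ have sign $s_j=-s_{j-1}$. So $j-1$ is a minority step that misses one of its first $2q$ lags. Thus $\varepsilon_{j-1}\ge c_{j-1}$, while $b(j)=j-1-h$ gives $\varepsilon_j\ge-c_{j-1}$. Transfer $c_{j-1}$ from $\varepsilon_{j-1}$ to $\varepsilon_j$. Both are now nonnegative, and the weighted sum has not increased.

*(d) Majority steps at offsets $q+2,q+4,\dots$* These miss lag $q+2\le2q$. Hence $\varepsilon_j\ge v_{j-2q}-v_{j-h}-v_{j-h-1}\ge0$.

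*(e) Majority steps at offset $q$.* Renumber positions so that the run starts at $0$, and put $w=v_{-q-1}$. Then $\varepsilon_q\ge-w$. As $q$ is a majority step, one of the positions $-q-1,\dots,-1$ has the sign of the run. So $\mathcal N(0)$ contains the lags $1,\dots,q+1$, and so does $\mathcal N(1)$. Using $v_{-q}\ge w$ and $v_{1-q}\ge2w$, we get
$$v_0\ge v_{1-q}+v_{-q}+w\ge4w,\qquad v_1\ge v_0+v_{-1}+v_{-2}\ge7w.$$

Let $\ell>q$ be the length of the run. We charge the deficit to step $j=\min\{\ell,q+3\}$. This step is within range because $J$ starts a run, and different runs charge different steps. Since $y_q\le2^{j-q}y_j$, it suffices that step $j$ holds at least $2^{j-q}w$ after the transfers in (c).

If $\mathcal N(j)$ misses a set $G$ of $t$ positions among its first $h+t$ lags, then
$$\varepsilon_j\ge\sum_{i\in G}v_i+v_{b(j)}-(v_{j-h}+\dots+v_{j-h-t}).$$
There are four cases.

- If $\ell=q+1$, take $G=\{0\}$. Here $v_{b(j)}=w$, so $\varepsilon_j-c_j\ge v_0-v_{1-q}\ge2w$.
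- If $\ell=q+2$, take $G=\{0,1\}$. Again $v_{b(j)}=w$, so $\varepsilon_j-c_j\ge v_1+v_0-v_{2-q}-v_{-q}\ge v_0\ge4w$.
- If $\ell=q+3$, take $G=\{0,1,2\}$. Now $b(j)=1-q$, so $\varepsilon_j-c_j\ge v_2+(v_1-v_{3-q})+(v_0-v_{-q}-w)\ge v_2\ge8w$.
- If $\ell>q+3$, take $G=\{0,1\}$. Step $j$ is a non-end and transfers nothing. We get $\varepsilon_j\ge v_1+v_0-v_{1-q}-v_{-q}\ge8w$. ∎

*Proof of Proposition A.1.* First let $q\ge2$. Since $v_j$ does not depend on $s_{j+1}$, we may assume $s_{j+1}\ne s_j$. Lemma A.4 gives $v_j\le v_{j+1}\le u_{j+1}$. The sequence $u+1/(2q)$ solves (3), and the coordinates of its state at time $-1$ sum to at most $2$. So $2X/x_0$ minus this state lies in $\mathcal C$. Lemma A.3 yields $u_{j+1}\le4\gamma^{j+2}\le16\gamma^j$.

Now let $q=1$. The sequence $v+\frac12$ satisfies the recurrence without its constant term. Let $a,a'$ be its last two values at positions of the current sign, and $b,b'$ the last two at positions of the other sign, latest first. Then $a+b'\ge a'+b$ at all times. Put
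$$\Phi=a+\gamma^{-2}a'+(\gamma-1)b+\gamma^{-1}b'.$$
A change of sign produces $(a+b+b',b,a,a')$, with potential $\gamma\Phi$. A repeated sign produces $(a+a'+b,a,b,b')$, with potential $\gamma\Phi-(1-\gamma^{-1})(a+b'-a'-b)\le\gamma\Phi$. As $\Phi\le2$ at time $-1$, we get $v_j\le2\gamma^{j+1}$. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.5.** *Deleting an agent who is first treated in round $t_0$ changes nothing before round $t_0$. By round $t\ge t_0$, it changes at most $32\gamma^{t-t_0}$ schedules.*

*Proof.* Call the original execution of the policy $+$, and the execution after the deletion $-$. An agent becomes *affected* in the first round in which only one execution treats it, and it takes the sign of that execution. Nobody is affected before round $t_0$, and exactly two agents are affected in round $t_0$.

Consider a round $u>t_0$. The agents not yet affected have the same indices and eligibility in both executions. So the executions treat two initial segments of the same list, and all newly affected agents have one sign $\eta_u$. If there are none, choose $\eta_u$ arbitrarily.

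Both executions treat $k$ agents. So execution $-\eta_u$ treats at least as many previously affected agents as there are newly affected ones. Give each newly affected agent a distinct *parent* among them.

An agent of sign $\eta$ has at most one child per round. A child of sign $\eta$ requires the parent to be treated in execution $-\eta$, so there are at most $m$ of these. A child of sign $-\eta$ requires a further treatment in execution $\eta$, so there are at most $m-1$ of these.

Put $s_j=\eta_{t-j}$. By induction and the monotonicity of $v$, an agent affected in round $t-j$ has at most $v_j$ descendants by round $t$, counting itself. Apply Proposition A.1 to each of the two initial agents, taking $\eta_{t_0}$ to be its sign. ∎

Deleting an agent who is never treated changes nothing, and at most $2k$ agents become affected in any round. This proves the upper bound.

*The relay population.* Number the rounds $0,\dots,T-1$, and give round $t$ the sign $s_t=(-1)^{\lfloor t/q\rfloor}$. Let $\Pi(t)$ be the set of nonnegative subscripts on the right side of (1) for $j=t$.

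For fixed $u$, the integers $t$ with $u\in\Pi(t)$ are $u+1,\dots,u+2q$ and one more. The extra one is $u+h$ if $q\nmid u+1$, and $u+h+q$ otherwise. In both cases it has sign $s_u$. So exactly $m$ of these integers have sign $s_u$, and $m-1$ have sign $-s_u$.

There are three kinds of agents: *$t$-fillers*, *$t$-relays* and *idle* agents. A $u$-relay with $u\in\Pi(t)$ *claims* round $t$ in two cases:

- it was treated in round $u$ and $s_t\ne s_u$;
- it was not treated in round $u$ and $s_t=s_u$.

In round $t$, the index is $0$ for $t$-fillers and claiming relays, $1$ for $t$-relays, $2$ for idle agents, and $3$ for everyone else. Let $F_t$ and $N_t$ be the numbers of $t$-fillers and $t$-relays.

**Lemma A.6.** *Suppose that there are at least $(T+1)k$ agents, that $F_0+N_0\le2k$, and that*
$$F_t+N_t\ \le\ k\ \le\ F_t+\sum_{u\in\Pi(t)}N_u\qquad(1\le t<T).\tag{7}$$
*Suppose also that either $F_0+N_0\le k$ and $\eta=+$, or $F_0\ge k$ and $\eta=-$. Then round $t$ treats all $t$-relays if $s_t=\eta$, and none of them if $s_t=-\eta$.*

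*Proof.* We use induction on $t$, and show in addition that nobody is treated with index $3$. Given this, a relay is treated only in its own round and the rounds it claims, so the cap never blocks a claim. Round $0$ follows from the hypothesis.

If $s_t=\eta$, nobody claims round $t$. By (7), all $t$-fillers and $t$-relays are treated. The remaining slots go to idle agents, of whom there are at least $\sum_u(k-F_u-N_u)_+$ in total.

If $s_t=-\eta$, every $u$-relay with $u\in\Pi(t)$ claims round $t$. By (7), agents with index $0$ fill all slots. ∎

Take $N_t=\min\{k,\psi_t\}$, $F_0=k$, and $F_t=k-N_t$ for $t\ge1$. Let all other agents be idle. Then (7) holds. Deleting one $0$-filler switches $\eta$ from $-$ to $+$, which changes the schedule of every relay. By (6), there are at least $\frac16\sum_{t=1}^T\min\{k,\gamma^t\}$ relays. This proves Theorem 4.1. ∎

## Appendix B Additional Material for Section 4.2

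Write $Tk\,\theta^{\rm PS}=Z+\sum_{t=1}^T\Delta_t$, where
$$Z=\sum_{i\in I}\big(R_i^p(\emptyset)-R_i^c(\emptyset)\big),\qquad\Delta_t=\sum_{i:\,t\in A_i}\big(R_i^p(A_i\cap[t])-R_i^p(A_i\cap[t-1])\big).$$
By telescoping, $\mathbb E\sum_t\Delta_t=Tk\,\tau(P)$.

**Lemma B.1.** *We have $\mathbb EZ=0$ and $\mathbb EZ^2\le2Tk$.*

*Proof.* For each $i$, condition on the unordered pair of types of the two agents numbered $i$. An independent fair coin for each pair decides which member is in the policy arm. To *open* a pair is to reveal its coin.

We simulate round $t$ as follows. List, by current index, the eligible policy agents of opened pairs and both members of all unopened pairs. Go through the list. Open a pair when one of its members is first reached, and treat every policy agent reached. Stop after $k$ treatments. This reproduces the policy, and the pairs that are eventually opened are exactly those in $I$.

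Each opening adds to $Z$ a known number of absolute value at most $1$, multiplied by a fresh fair sign. There are at most $n$ openings, so optional stopping gives $\mathbb EZ=0$ and $\mathbb EZ^2\le\mathbb E|I|$. Each opening leads to an immediate treatment with conditional probability $\frac12$. Hence $\mathbb E|I|\le2Tk$. ∎

*Proof of Theorem 4.2.* Unbiasedness follows from Lemma B.1. For the variance we use the Efron–Stein inequality [9, Theorem 3.1]: if $Y$ is a square-integrable function of independent variables and $Y^{(i)}$ is a function of all but the $i$th, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y^{(i)})^2$.

Let $m\ge2$, and let $\Delta_t^{(i)}$ be $\Delta_t$ computed without agent $i$. If $i$ is first treated in round $t_0\le t$, Lemma A.5 gives $|\Delta_t-\Delta_t^{(i)}|\le64\gamma^{t-t_0}$. Otherwise the difference is zero. At most $k$ agents are first treated in each round, so
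$$\operatorname{Var}\Delta_t\le64^2k\sum_{t_0=1}^t\gamma^{2(t-t_0)}\le64^2k\gamma^{2t}.$$
Also $|\Delta_t|\le k$. By the triangle inequality in $L^2$, the standard deviation of $\theta^{\rm PS}$ is at most $64\,r_m(k,T)+\sqrt{2/(Tk)}\le66\,r_m(k,T)$.

For $m=1$, induction shows that the sets of eligible agents with and without $i$ always differ by exactly one agent. So the treated sets in each round differ by at most one exchange, and $|\Delta_t-\Delta_t^{(i)}|\le2$. The difference is nonzero for at most $kt$ agents. Hence $\operatorname{Var}\Delta_t\le4kt$, which gives the stated bound. ∎

## Appendix C Additional Material for Section 4.3

We prove Theorem 4.3 with a random relay population. Rounds are again numbered from $0$, and $r=r_m(k,T)$.

*Construction.* Let $B\ge2$ be a large absolute constant, and let $k$ be so large that $B\sqrt k\le k/4$. Put
$$d_t=\min\{k/4,\ B\sqrt k\,\psi_t\},\qquad\nu_t=\Big(1+\frac1{t+1}\Big)d_t.$$
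Call round $t\ge2$ *late* if $d_{t-2}=k/4$. Define margins $g_0=B\sqrt k$, $g_t=k/8$ for late rounds, and $g_t=d_t/(2(t+1)^2)$ for all other rounds. Then
$$\sum_{u\in\Pi(t)}\nu_u\ge\nu_t+2g_t\qquad(t\ge1).$$
Indeed, the sum is always at least $(1+1/t)d_t$ by (1). In a late round it is at least $\nu_{t-1}+\nu_{t-2}\ge2\nu_t$.

For $\zeta\in[0,1]$, let $P_\zeta$ be the type distribution with
$$\mathbb EN_t=\nu_t,\qquad\mathbb EF_t=k-\nu_t-g_t\quad(t\ge1),\qquad\mathbb EF_0=k+(4\zeta-3)B\sqrt k.$$
The remaining mass is on idle agents. Their expected number is at least $k$, and $\mathbb EF_0\ge k/4$.

*The two endpoints behave in opposite ways.* The expected counts satisfy the hypotheses of Lemma A.6, with $\eta=+$ under $P_0$ and $\eta=-$ under $P_1$. Each round $t$ imposes at most two inequalities on binomial counts, each with slack at least $g_t$. By the Chernoff bounds, the hypotheses fail with probability at most $2\sum_t\exp(-g_t^2/(4k))$. We split this sum into three parts.

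- By (6), rounds with $d_t<k/4$ contribute at most $\sum_{t\ge0}\exp\big(-B^2\,1.7^{2t}/(144(t+1)^4)\big)$.
- At most two other rounds are not late. They have $t=O(\log k)$ and contribute $\exp(-\Omega(k/\log^4k))$.
- Late rounds contribute at most $Te^{-k/256}$.

Choosing first $B$ and then $k_0$ large makes the failure probability at most $1/32$.

*Rewards.* Choose a sign $\eta^*$ with $V:=\sum_{t:\,s_t=\eta^*}\nu_t\ge\frac12\sum_t\nu_t$. Give each $t$-relay with $s_t=\eta^*$ the reward $R(a)=\mathbf 1\{t\in a\}$, and give all other agents reward zero. Let $N^*$ be the number of these rewarded relays. It is binomial with mean $V\ge1$, so $\mathbb E(N^*)^2\le2V^2$.

The total effect always lies in $[0,N^*]$. Outside the failure event, it equals $N^*$ under one of $P_0,P_1$ and $0$ under the other. By Cauchy–Schwarz, the failure event contributes at most $V/4$ to $\mathbb EN^*$. Using (6),
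$$|\tau(P_1)-\tau(P_0)|\ge\frac V{2Tk}\ge\frac1{4Tk}\sum_td_t\ge\frac r{16}.$$

*Two distributions that are hard to distinguish.* Put $\delta=1/\lceil18B\sqrt L\rceil$. By the triangle inequality, some $\zeta\in[0,1-\delta]$ satisfies
$$d:=|\tau(P_{\zeta+\delta})-\tau(P_\zeta)|\ge\delta r/16.$$
These two distributions differ only by moving mass $4B\sqrt k\,\delta/n$ from idle agents to $0$-fillers. Hence
$$\mathrm{KL}(P_{\zeta+\delta}\,\|\,P_\zeta)\le\chi^2(P_{\zeta+\delta}\,\|\,P_\zeta)\le\Big(\frac{4B\sqrt k\,\delta}n\Big)^2\Big(\frac{4n}k+\frac nk\Big)=\frac{80B^2\delta^2}n.$$
By Pinsker's inequality, the two joint laws of all $2nL$ types are within total variation distance $9B\delta\sqrt L\le\frac12$.

We finish with Le Cam's two-point argument. The two laws overlap in mass at least $\frac12$, so the expected absolute errors of any estimator under them sum to at least $d/2$. Under $P_\zeta$, an interval with uniform 95% coverage contains both values of $\tau$ with probability at least $1-0.05-0.55=0.4$. Its expected length is therefore at least $0.4d$. Since $d=\Omega(r/\sqrt L)$, Theorem 4.3 follows. ∎

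## References

[1] N. Boehmer, Y. Nair, S. Shah, L. Janson, A. Taneja and M. Tambe. Evaluating the effectiveness of index-based treatment allocation. arXiv:2402.11771, 2024.

[2] K. Imai and M. L. Li. Statistical inference for heterogeneous treatment effects discovered by generic machine learning in randomized experiments. *Journal of Business & Economic Statistics*, 2025.

[3] A. Mate, B. Wilder, A. Taneja and M. Tambe. Improved policy evaluation for randomized trials of algorithmic resource allocation. *ICML*, 2023. arXiv:2302.02570.

[4] A. Ghosh and S. Wager. Non-parametric causal inference in dynamic thresholding designs. arXiv:2512.15244, 2025.

[5] J. Lee, J. Sundberg, P. Welle and B. Wilder. Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169, 2026.

[6] Y. Blum, A. E. Roth and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory* 76, 1997.

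[7] N. Bengtsson and P. Engström. The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917, 2026.

[8] B. Yardim, A. Goldman and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024. arXiv:2402.05757.

[9] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
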